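# Adaptivity Without Leakage in Noisy Twenty Questions Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether adaptivity helps in noisy twenty questions estimation when the queries must reveal nothing about the target. We consider binary responses and a fixed number of queries, and construct an adaptive procedure whose queries are a function of the positions of the lies alone. The queries are therefore independent of the target whenever those positions are. Against worst-case lies, the resolution decays exponentially for every lie fraction below 1/3, while non-adaptive procedures stop at 1/4. A converse shows that a larger decay rate would yield binary codes beyond the asymptotic Gilbert–Varshamov bound. For lie fractions in [1/4, 1/3), the optimal leak-free rate lies strictly between the non-adaptive and adaptive rates. Over a query-independent binary symmetric channel, our procedure attains the optimal error exponent of unrestricted adaptive querying, both as the rate tends to zero and from an explicit rate below the critical rate up to capacity.

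## I. Introduction

In the twenty questions problem of Rényi [1] and Ulam [2], a questioner locates a target by asking an unreliable oracle whether it lies in chosen sets. Non-adaptive query procedures correspond to error-correcting codes, and adaptive ones to codes with feedback. Berlekamp [3] and Zigangirov [4], [5] showed that adaptivity raises the tolerable fraction of lies from 1/4 to 1/3 and improves the low-rate error exponent under random lies. Spencer and Winkler [6] gave another strategy for the threshold 1/3, and Gupta, Guruswami and Zhang [7] reached it with logarithmically many feedback bits. Zong [8] recently characterized the fixed-length feedback exponent through a limiting game. None of these works restricts what the queries reveal.

Tsitsiklis, Xu and Xu [9] and Xu, Xu and Yang [10] studied threshold queries in the presence of an eavesdropper who sees the queries but not the responses. Sun and Zhou [11] allowed arbitrary query sets and noisy responses. They remarked that at their highest privacy level the queries carry no information about the target, and that this forces the procedure to be non-adaptive [11, Section II-B].

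Noise, however, gives the questioner something other than the target to adapt to. Suppose the target consists of two bits and the oracle lies at most once. Ask for each bit twice. If the two responses about the first bit disagree, ask for it again, and otherwise ask for the second bit again. The fifth query is adaptive, but it depends only on where the lie occurred.

We ask how much of the benefit of adaptivity such *leak-free* procedures retain, for a fixed number of queries and binary responses.

- For worst-case lies, they retain the whole threshold 1/3 but lose part of the rate. Tolerating $\ell$ lies in $N$ queries is governed by codes of length about $N-\ell$ and distance $\ell+1$, in place of the distance $2\ell+1$ needed without adaptivity (Theorem 1 and Corollary 1).
- Over a query-independent binary symmetric channel (BSC), they retain Berlekamp's zero-rate exponent. They also attain the sphere-packing exponent on an interval that extends below the critical rate (Theorem 2 and Corollary 2).

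To our knowledge, these are the first results that separate leak-free from non-adaptive querying.

Our procedure uses parity queries. The fact that adaptively chosen parities can depend on the error pattern alone is familiar from interactive key reconciliation [12]. The difficulty is that parities cannot realize an arbitrary split of the leading candidates, which is what the classical strategies require. We use the linearity test of Blum, Luby and Rubinfeld [13], with its Fourier analysis [14], to show that many parities split the candidates well enough. Our two potentials are modeled on the random-walk weights of [3], [15] and the three-candidate potential of [6]. The combination of list decoding with a game among the listed candidates also appears in [7].

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown, $[n]:=\{1,\ldots,n\}$, and $H$ is the binary entropy function. Let $V(n,\ell):=\sum_{j\le \ell}\binom nj$ and $r_N:=\sqrt{N\log N}$. We write $A_2(n,d)$ for the largest size of a binary code with length $n$ and minimum distance at least $d$, and set
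$$R_{\rm c}(\gamma):=\limsup_{n\to\infty}\tfrac1n\log A_2(n,\lceil\gamma n\rceil).$$
For $\gamma\ge1/2$, the Plotkin bound gives $R_{\rm c}(\gamma)=0$. For $0<\gamma<1/2$, the Gilbert–Varshamov bound and the linear programming bound [16] give
$$\log2-H(\gamma)\le R_{\rm c}(\gamma)\le H\Big(\tfrac12-\sqrt{\gamma(1-\gamma)}\Big).\tag{1}$$
The upper bound was recently improved, while the lower bound remains the best known (see [17]).

### A. Twenty Questions Estimation with Lies and an Eavesdropper

The target is $S\in[0,1)$. At time $i\in[N]$, the questioner chooses a measurable set $\mathcal A_i\subseteq[0,1)$ using the earlier responses and, possibly, a private random seed. The response is
$$Y_i=\mathbb 1(S\in\mathcal A_i)\oplus Z_i,$$
where $Z^N\in\{0,1\}^N$ is the *lie pattern*. After $N$ queries the questioner outputs an estimate $\hat S$. The eavesdropper knows the procedure and observes $\mathcal A^N=(\mathcal A_1,\ldots,\mathcal A_N)$. Unlike [11], we fix the number of queries rather than its mean.

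### B. Definition of Leak-Free Query Procedure

**Definition 1.** A query procedure is *leak-free* if, for every fixed lie pattern $z^N$, the distribution of $\mathcal A^N$ is the same for all targets $s\in[0,1)$.

If $Z^N$ is independent of $S$, the queries of a leak-free procedure are independent of $S$ under every prior. In particular, for a uniform target the privacy constraint of [11, Definition 1] then holds at all privacy levels simultaneously. An oracle that chooses its lies as a function of $S$ could signal to the eavesdropper. Our worst-case accuracy guarantee covers such an oracle, but we claim no privacy against it.

We study two benchmarks.

*Worst-case lies.* Let $\delta^*(N,\ell)$ be the infimum of those $\delta$ for which some leak-free procedure satisfies $|\hat S-s|\le\delta$ almost surely, for every target $s$ and every lie pattern of weight at most $\ell$. Let $\underline R(\rho)$ and $\overline R(\rho)$ be the lower and upper limits of $-\frac1N\log\delta^*(N,\lfloor\rho N\rfloor)$.

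*Random lies.* Let $Z^N$ be i.i.d. $\mathrm{Bern}(p)$ with $0<p<1/2$. Let $\varepsilon^*(N,\delta)$ be the infimum over leak-free procedures of $\sup_s\Pr\{|\hat S-s|>\delta\}$, and set
$$E^*(R):=\liminf_{N\to\infty}-\tfrac1N\log\varepsilon^*(N,e^{-NR}).$$
The corresponding exponents for all adaptive procedures and for non-adaptive procedures are $E^*_{\rm a}$ and $E^*_{\rm na}$. Thus $E^*_{\rm na}\le E^*\le E^*_{\rm a}$.

## III. Main Results

### A. Preliminaries

Fix integers $N\ge200$, $k\ge1$ and $1\le b\le T\le N$. Set $\eta:=r_N/N$, so that $9/N<\eta\le1/6$. Divide $[0,1)$ into $2^k$ equal sub-intervals $\mathcal C_v$, indexed by *candidates* $v\in\mathbb F_2^k$. Let $\chi_a(v):=(-1)^{\langle a,v\rangle}$. The *parity query* of a nonzero vector $a$ is the union of the $\mathcal C_v$ with $\langle a,v\rangle=1$.

Given parity queries $a_1,\ldots,a_t$ and responses $y^t$, put $\xi_i:=(-1)^{y_i}$ and define
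$$\sigma_t(v):=\sum_{i\le t}\xi_i\chi_{a_i}(v),\qquad m_t:=\max_v\sigma_t(v).$$
The *score* $\sigma_t(v)$ equals $t$ minus twice the number of responses that contradict $v$.

*1) The list and its potential.* A candidate joins the list, and stays in it, if its score reaches $b$ by time $T$:
$$\mathcal L_t:=\{v:\sigma_i(v)\ge b\text{ for some }i\le\min(t,T)\}.$$
For $v\in\mathcal L_t$, let $\phi_t(v):=1$. For $v\notin\mathcal L_t$ and $t<T$, let $\phi_t(v)$ be the probability that a simple symmetric random walk started at $\sigma_t(v)$ reaches $b$ within $T-t$ steps. For $v\notin\mathcal L_t$ and $t\ge T$, let $\phi_t(v):=0$. Define
$$\Phi_t:=\sum_v\phi_t(v)\ge|\mathcal L_t|.$$
If $W_T$ is a sum of $T$ independent uniform signs, the reflection principle gives
$$\Phi_0\le2^{k+1}\Pr\{W_T\ge b\}.\tag{2}$$

*2) The pair potential.* For distinct candidates $u,v$, let
$$f_t(u,v):=\tfrac13\max\{\sigma_t(u),\sigma_t(v)\}+\tfrac23\min\{\sigma_t(u),\sigma_t(v)\}.$$
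For a set $\mathcal L$ of candidates, let
$$\Psi_t(\mathcal L):=\sum_{\{u,v\}\subseteq\mathcal L,\ u\ne v}\exp\big(\eta f_t(u,v)\big).$$

### B. Our Leak-Free Query Procedure

At time $t$, call a nonzero vector $a$ *admissible* if there is a $\beta\in[-1/3,1/3]$ such that, with $a_t=a$, the following inequalities hold for both values of $\xi_t$:
$$\Phi_t\le\Phi_{t-1}+\sqrt{N\Phi_{t-1}},\tag{3}$$
$$\Psi_t(\mathcal L_{t-1})\le\exp(\eta\beta\xi_t+2\eta^2)\,\Psi_{t-1}(\mathcal L_{t-1}).\tag{4}$$

The questioner poses the parity query of the lexicographically first admissible vector, which exists by Lemma 2 in Appendix A. We write $\beta_t$ for a corresponding value of $\beta$, chosen as a function of $y^{t-1}$. After $N$ queries, the questioner outputs the midpoint of a sub-interval of maximal score.

Condition (3) keeps the list short. Condition (4) limits the growth of the largest pair score in the list to about 1/3 per query. Changing the target only translates the scores in $\mathbb F_2^k$, which leaves both potentials unchanged. This is why the procedure is leak-free.

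### C. Results, Discussions and Numerical Illustrations

We begin with worst-case lies.

**Theorem 1.** Let $N\ge200$, $0\le\ell<N$ and $T:=N-\ell-\lceil13r_N\rceil$. Then
$$\frac1{\delta^*(N,\ell)}\le2A_2(N-\ell,\ell+1).\tag{5}$$
If $T>2\ell$, then also
$$\frac1{\delta^*(N,\ell)}\ge\frac{2^T}{V(T,\ell)}.\tag{6}$$

The right side of (6) is exactly Gilbert's lower bound on $A_2(T,\ell+1)$. The procedure achieving (6) is deterministic. The converse (5) covers randomized procedures with arbitrary query sets, and uses Definition 1 only for the all-zero lie pattern.

**Corollary 1.**

(i) For $0<\rho<1/3$,
$$0<(1-\rho)\Big[\log2-H\Big(\frac\rho{1-\rho}\Big)\Big]\le\underline R(\rho)\le\overline R(\rho)\le(1-\rho)R_{\rm c}\Big(\frac\rho{1-\rho}\Big).\tag{7}$$
For $1/3\le\rho<1$, $\overline R(\rho)=0$.

(ii) For $1/4\le\rho<1/3$, $\overline R(\rho)\le0.4(1-3\rho)$.

(iii) If $\sqrt N\le\ell=o(N)$, then
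$$-\log\delta^*(N,\ell)=N\log2-(1+o(1))\,\ell\log(N/\ell),$$
and the same expansion holds for unrestricted adaptive procedures.

By (i), the leak-free threshold is exactly 1/3. The bounds in (7) coincide unless binary codes beat the Gilbert–Varshamov rate at relative distance $\rho/(1-\rho)$.

The unrestricted adaptive rate is $\log2-H(\rho)$ for $\rho\le(3-\sqrt5)/4$, and $(1-3\rho)\log\frac{1+\sqrt5}2$ from there up to $1/3$ [3], [4]. The non-adaptive rate is zero for $\rho\ge1/4$. Since $\log\frac{1+\sqrt5}2>0.48$, parts (i) and (ii) separate the three classes of procedures throughout $[1/4,1/3)$.

Table I evaluates these bounds using (1). It shows that leak-free procedures also beat all non-adaptive ones at some lie fractions below 1/4.

**Table I.** Resolution decay rates in bits per query. A dash means that (1) and (7) do not improve on the adaptive rate as an upper bound.

| $\rho$ | Non-adaptive, at most | Leak-free, at least | Leak-free, at most | Adaptive |
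|---|---|---|---|---|
| 0.15 | 0.251 | 0.278 | – | 0.390 |
| 0.20 | 0.082 | 0.150 | – | 0.278 |
| 0.25 | 0 | 0.061 | 0.141 | 0.174 |
| 0.30 | 0 | 0.010 | 0.033 | 0.069 |

We turn to random lies. Let
$$\theta:=\tfrac12\log\tfrac{1-p}p,\qquad I(x):=\log2-H\big(\tfrac{1-x}2\big),\qquad R_\kappa:=I(\tanh(\kappa\theta)).$$
Then $C:=R_1$ is the capacity of the BSC, $R_{1/2}$ is its critical rate, and $R_{1/3}<R_{1/2}$. For $0<R<C$, let $x_R\in(0,\tanh\theta)$ solve $I(x_R)=R$, and define
$$E_{\rm lf}(R):=\max_{\theta/3\le\lambda\le\theta}\Big\{\log\frac{\cosh\theta}{\cosh\lambda}-(\theta-\lambda)x_R\Big\}.\tag{8}$$

**Theorem 2.** For $0<p<1/2$, $0<R<C$ and $N\ge\max\{200,(\log2)/R\}$,
$$\varepsilon^*(N,e^{-NR})\le2N^4\exp\big(-NE_{\rm lf}(R)+9\theta r_N\big).$$

The sphere-packing exponent and Berlekamp's zero-rate exponent are
$$E_{\rm sp}(R):=D\Big(\mathrm{Bern}\big(\tfrac{1-x_R}2\big)\,\Big\|\,\mathrm{Bern}(p)\Big),$$
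$$E_{\rm B}:=-\log\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big)=\log\frac{\cosh\theta}{\cosh(\theta/3)},$$
where $D$ is the Kullback–Leibler divergence.

**Corollary 2.** For every $0<p<1/2$:

(i) $E^*(R)=E^*_{\rm a}(R)=E_{\rm sp}(R)$ for $R_{1/3}\le R<C$.

(ii) $\lim_{R\downarrow0}E^*(R)=\lim_{R\downarrow0}E^*_{\rm a}(R)=E_{\rm B}\ge\frac43\lim_{R\downarrow0}E^*_{\rm na}(R)$.

In both regimes, complete privacy costs nothing in the exponent. For $p=0.1$, we have $R_{1/3}\approx0.063$, $R_{1/2}\approx0.131$ and $C\approx0.368$. The leak-free zero-rate exponent is then about $0.445$, against $0.255$ without adaptivity.

Every query of our procedure has size exactly 1/2. Theorem 2 therefore also holds for a query-dependent BSC with crossover probability $h(|\mathcal A|)$, as in [11], with $p=h(1/2)$ provided $0<h(1/2)<1/2$. We claim optimality only when $h$ is constant.

## IV. Conclusion

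Queries that reveal nothing about the target can still profit from adaptivity. With binary responses and a fixed number of queries, they reach the adaptive threshold for worst-case lies, and the adaptive BSC exponent at zero rate and on $[R_{1/3},C)$.

We have not determined the exact rate in (7), where the remaining gap is the classical gap for binary codes. For $0<R<R_{1/3}$, we have no converse matching Theorem 2. Finally, our procedure searches over all parities and takes time exponential in $k$, so an efficient version would be of interest.

## Appendix

### A. Analysis of the Query Procedure

For a probability distribution $\nu$ on $\mathbb F_2^k$, write $\hat\nu(a):=\sum_v\nu(v)\chi_a(v)$. Probabilities and expectations over $a$ and $a'$ refer to independent uniform vectors in $\mathbb F_2^k$.

**Lemma 1.** Let $0<\eta\le1/6$. Suppose that for every $u$ there is a $v\ne u$ with $\nu(u)-\nu(v)\le1/3$. Then
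$$\Pr\{|\hat\nu(a)|\le\tfrac13+\eta\}\ge\eta/9.$$

*Proof.* Let $g(a)$ be the sign of $\hat\nu(a)$ if $|\hat\nu(a)|>1/3+\eta$, and let $g(a)=0$ otherwise. Suppose that $\alpha:=\Pr\{g(a)=0\}<\eta/9$.

The product $g(a)g(a')g(a+a')$ never equals $-1$. If it did, then for each $v$ the three signs $g(c)\chi_c(v)$, for $c=a,a',a+a'$, would have product $-1$ and hence sum at most 1. Averaging over $v\sim\nu$ would give
$$|\hat\nu(a)|+|\hat\nu(a')|+|\hat\nu(a+a')|\le1,$$
although each term exceeds 1/3.

Let $\tilde g(u):=\mathbb E[g(a)\chi_a(u)]$. By Fourier expansion and the union bound,
$$\sum_u\tilde g(u)^3=\mathbb E[g(a)g(a')g(a+a')]\ge1-3\alpha>0.$$
Since $\sum_u\tilde g(u)^2\le1$, some $u$ has $\tilde g(u)\ge1-3\alpha$. The set $\mathcal D:=\{a:g(a)\chi_a(u)\ne1\}$ therefore has probability at most $3\alpha$.

The quantity $\hat\nu(a)\chi_a(u)$ exceeds $1/3+\eta$ outside $\mathcal D$ and is at least $-1$ on $\mathcal D$. For any $v\ne u$, the weight $1-\chi_a(u+v)$ lies in $\{0,2\}$ and has mean 1. Fourier inversion gives
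$$\begin{aligned}\nu(u)-\nu(v)&=\mathbb E\big[\hat\nu(a)\chi_a(u)\big(1-\chi_a(u+v)\big)\big]\\&\ge\tfrac13+\eta-6\alpha\big(\tfrac43+\eta\big)\ge\tfrac13+\eta-9\alpha>\tfrac13.\end{aligned}$$
This holds for every $v\ne u$, contrary to the hypothesis. ∎

**Lemma 2.** After every history of queries and responses, an admissible vector exists.

*Proof.* Fix the history up to time $t-1$ and draw $a_t=a$ uniformly.

*Condition (3).* By its definition, $\phi_{t-1}(v)$ is the average of the two values that $\phi_t(v)$ takes when the score of $v$ moves up or down. Both values are nonnegative. Hence
$$\phi_t(v)=\phi_{t-1}(v)+c(v)\,\xi_t\chi_a(v),$$
where $|c(v)|\le\phi_{t-1}(v)\le1$ and $c(v)$ does not depend on $(a,\xi_t)$. By orthogonality,
$$\mathbb E\Big[\Big(\sum_vc(v)\chi_a(v)\Big)^2\Big]=\sum_vc(v)^2\le\Phi_{t-1}.$$
By Markov's inequality, (3) holds for both values of $\xi_t$ except with probability at most $1/N$.

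*Condition (4).* If $|\mathcal L_{t-1}|\le1$, both sides of (4) vanish, and $a\ne0$ with probability at least 1/2. Otherwise, enumerate $\mathcal L_{t-1}$ as $v_1,v_2,\ldots$ in nonincreasing order of $\sigma_{t-1}$. For $i<j$, set
$$\pi_{ij}:=\frac{\exp(\eta f_{t-1}(v_i,v_j))}{\Psi_{t-1}(\mathcal L_{t-1})}.$$
Define a probability distribution supported on the list by
$$\nu(v_j):=\tfrac13\sum_{l>j}\pi_{jl}+\tfrac23\sum_{i<j}\pi_{ij}.$$
We have $\nu(v_1)\le1/3$. The ordering gives $\pi_{ij}\le\pi_{1,i+1}$ for $i<j$, so for $j\ge2$,
$$\nu(v_j)\le\tfrac13+\tfrac13\sum_{i<j}\pi_{ij}\le\tfrac13+\tfrac13\sum_{i<j}\pi_{1,i+1}\le\tfrac13+\nu(v_1).$$
Thus Lemma 1 applies, and $|\hat\nu(a)|\le1/3+\eta$ with probability at least $\eta/9$. Every such $a$ is nonzero because $\hat\nu(0)=1$.

Fix such an $a$. Let $d_{ij}:=\frac13\chi_a(v_i)+\frac23\chi_a(v_j)\in[-1,1]$, whose mean under $\pi$ is $\hat\nu(a)$. Whether or not the two scores change order,
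$$f_t(v_i,v_j)\le\tfrac13\sigma_t(v_i)+\tfrac23\sigma_t(v_j)=f_{t-1}(v_i,v_j)+\xi_td_{ij}.$$
Hoeffding's lemma now yields
$$\frac{\Psi_t(\mathcal L_{t-1})}{\Psi_{t-1}(\mathcal L_{t-1})}\le\sum_{i<j}\pi_{ij}e^{\eta\xi_td_{ij}}\le\exp\big(\eta\xi_t\hat\nu(a)+\eta^2/2\big).$$
So (4) holds for both values of $\xi_t$, with $\beta$ the point of $[-1/3,1/3]$ nearest to $\hat\nu(a)$.

In either case, $a$ is nonzero and satisfies (4) with probability at least $\eta/9>1/N$. Some such $a$ also satisfies (3). ∎

**Lemma 3.** Fix a lie pattern. The queries do not depend on the target. Moreover, if $\sigma^{w}_t$ denotes the score function when the target lies in $\mathcal C_w$, then
$$\sigma^{w}_t(v)=\sigma^0_t(v+w)\quad\text{for all }t,v,w.\tag{9}$$

*Proof.* Suppose that the runs with targets in $\mathcal C_0$ and $\mathcal C_w$ have the same queries and satisfy (9) up to time $t-1$. Extend the first run by any query and sign $(a,\xi)$, and the second by $(a,\xi\chi_a(w))$. Then (9) holds at time $t$. The lists of the two runs are translates of each other, and the potentials in (3) and (4) are equal.

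Hence $a$ is admissible in the first run with value $\beta$ if and only if it is admissible in the second with value $\beta\chi_a(w)$. Both runs therefore choose the same $a_t$. Their actual signs are $(-1)^{z_t}$ and $(-1)^{z_t}\chi_{a_t}(w)$, which completes the induction. ∎

**Lemma 4.** Suppose $\Phi_0\le2$. For every response sequence, $|\mathcal L_N|\le N^3$. Furthermore, for any distinct $u,v\in\mathcal L_N$, there is a $t\in[T]$ with $m_t\ge b$ and
$$f_N(u,v)\le\frac{m_t+2b}3+\sum_{i=t+1}^N\beta_i\xi_i+8r_N.\tag{10}$$

*Proof.* By (3), $\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}}+\sqrt N/2$. Hence
$$|\mathcal L_N|\le\Phi_N\le\big(\sqrt2+N^{3/2}/2\big)^2\le N^3.$$

For a pair $P\subseteq\mathcal L_N$, let $t_P\in[T]$ be the first time at which both members are listed. One member has score exactly $b$ at that time. Therefore $m_{t_P}\ge b$ and $f_{t_P}(P)\le(m_{t_P}+2b)/3$. We also have
$$\Psi_t(\mathcal L_t)=\Psi_t(\mathcal L_{t-1})+\sum_{P:\,t_P=t}e^{\eta f_t(P)}.$$
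Applying (4) repeatedly, starting from the empty list, gives
$$e^{\eta f_N(u,v)}\le\Psi_N(\mathcal L_N)\le e^{2N\eta^2}\sum_P\exp\Big(\eta\Big[\frac{m_{t_P}+2b}3+\sum_{i>t_P}\beta_i\xi_i\Big]\Big).$$
The sum is at most $N^6$ times its largest term. Taking logarithms proves (10), since $2N\eta+(6\log N)/\eta=8r_N$. ∎

### B. Proof of the Worst-Case Bounds (Theorem 1 and Corollary 1)

*1) Achievability.* Take $b:=T-2\ell\ge1$ and $k:=\lfloor T-\log_2V(T,\ell)\rfloor$. Since $T>2\ell$, we have $V(T,\ell)\le2^{T-1}$ and so $k\ge1$. Since $\Pr\{W_T\ge b\}=2^{-T}V(T,\ell)$, (2) gives $\Phi_0\le2$. By Lemmas 2 and 3, the procedure is well defined and leak-free.

A candidate contradicted by at most $\ell$ responses has $\sigma_T\ge b$, so it is listed, and it has $\sigma_N\ge N-2\ell$. Suppose there were two such candidates $u,v$. Use (10) together with $m_t\le t$, $|\beta_i|\le1/3$ and $b\le N-3\ell-13r_N$. This gives
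$$N-2\ell\le f_N(u,v)\le\frac{N+2b}3+8r_N\le N-2\ell-\tfrac23r_N,$$
a contradiction. Hence the true candidate is the unique one of maximal score. The resolution is $2^{-k-1}\le2^{-T}V(T,\ell)$, which proves (6).

*2) Converse.* Let $J:=A_2(N-\ell,\ell+1)$, and suppose a leak-free procedure achieves a resolution $\delta$ with $2\delta J<1$. Choose $s_0,\ldots,s_J\in[0,1)$ pairwise more than $2\delta$ apart. Let $G$ be the matrix with entries $\mathbb 1(s_j\in\mathcal A_i)$, for $0\le j\le J$ and $i\in[N-\ell]$, when the oracle is truthful. By Definition 1, the distribution of $G$ does not depend on the target.

For almost every seed, the procedure is accurate for all of the finitely many targets $s_j$ and lie patterns of weight at most $\ell$. Fix such a seed and let the target be $s_j$. Suppose that another row $j'$ of $G$ is within Hamming distance $\ell$ of row $j$. Answer the first $N-\ell$ queries according to $s_j$ and the last $\ell$ according to $s_{j'}$. These responses contain at most $\ell$ lies for either target. The estimate must then be within $\delta$ of both, which is impossible.

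Thus, under target $s_j$, row $j$ is almost surely at distance at least $\ell+1$ from every other row. Since the distribution of $G$ is common to all targets, this holds almost surely for all rows at once. The rows then form a code of size $J+1$, contrary to the definition of $J$. This proves (5). ∎

*3) Proof of Corollary 1.* For (i), let $\ell=\lfloor\rho N\rfloor$ and $\gamma=\rho/(1-\rho)$. If $\rho<1/3$, then $T/N\to1-\rho$ and $\ell/T\to\gamma<1/2$. The lower bound follows from (6) and $V(T,\ell)\le e^{TH(\ell/T)}$.

For the upper bound, let $n=N-\ell-1$, so that $\lceil\gamma n\rceil\le\ell+1$. Shortening by one coordinate gives $A_2(N-\ell,\ell+1)\le2A_2(n,\lceil\gamma n\rceil)$. Then (5) gives $\overline R(\rho)\le(1-\rho)R_{\rm c}(\gamma)$, which is zero when $\rho\ge1/3$.

For (ii), let $x:=1-2\gamma=(1-3\rho)/(1-\rho)\in(0,1/3]$. Then $q:=(1-\sqrt{1-x^2})/2\le0.26x^2$. By (1) and $H(q)\le q\log(e/q)$,
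$$R_{\rm c}(\gamma)\le x\cdot0.26x\log\frac e{0.26x^2}\le0.4x.$$
The last step holds because $0.26x\log(e/(0.26x^2))$ increases on $(0,1/3]$ and is below $0.394$ at $1/3$. Multiplying by $1-\rho$ proves (ii).

For (iii), the hypothesis gives $\log V(N,\ell)=(1+o(1))\ell\log(N/\ell)$ and $N-T=o(\ell\log(N/\ell))$. The lower bound follows from (6). For the upper bound, consider any adaptive procedure with its seed fixed. Each target can produce $V(N,\ell)$ response sequences, and targets more than $2\delta$ apart must produce disjoint sets of them. Hence $1/\delta\le2^{N+1}/V(N,\ell)$, which is the volume bound of [3]. ∎

### C. Proof of the Error Exponent Bounds (Theorem 2 and Corollary 2)

*1) Proof of Theorem 2.* Take $T:=N$, $b:=\lceil x_RN\rceil$ and $k:=\lfloor NR/\log2\rfloor\ge1$. The Chernoff bound gives $\Pr\{W_N\ge b\}\le e^{-NR}$, so $\Phi_0\le2$ by (2). A correct choice of sub-interval gives resolution $2^{-k-1}\le e^{-NR}$. Let $\lambda$ attain the maximum in (8), and put
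$$Q:=e^{(\theta-\lambda)b}\Big(\frac{\cosh\lambda}{\cosh\theta}\Big)^N\le e^{\theta}e^{-NE_{\rm lf}(R)}.$$

Let $v$ be the true candidate. It suffices to bound the probability of the event $\mathcal E$ that $\sigma_N(u)\ge\sigma_N(v)$ for some $u\ne v$. By (9), this probability does not depend on $v$, so we may take $v$ uniform. Then
$$\Pr\{v,y^N\}=2^{-k}\,\frac{e^{\theta\sigma_N(v)}}{(2\cosh\theta)^N}.\tag{11}$$

The true score is a sum of $N$ independent signs, each positive with probability $1-p$. Hence
$$\Pr\{\sigma_N(v)<b\}\le\mathbb E\big[e^{(\theta-\lambda)(b-\sigma_N(v))}\big]=Q.\tag{12}$$

Now suppose that $\mathcal E$ occurs and $\sigma_N(v)\ge b$. Then $u$ and $v$ are both listed, and $\sigma_N(v)\le f_N(u,v)$. For the time $t$ given by Lemma 4, the inequalities $m_t\ge b$ and $\lambda\ge\theta/3$ imply
$$\theta\,\frac{m_t+2b}3=\theta b+\frac\theta3(m_t-b)\le(\theta-\lambda)b+\lambda m_t.$$
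Replacing maxima by sums in (10), we obtain
$$e^{\theta\sigma_N(v)}\le e^{8\theta r_N+(\theta-\lambda)b}\sum_{t\in[N]}\sum_{w\in\mathbb F_2^k}\exp\Big(\lambda\sigma_t(w)+\theta\sum_{i>t}\beta_i\xi_i\Big).\tag{13}$$

Fix $(t,w)$ and sum the last exponential over $y_N,y_{N-1},\ldots,y_1$, in that order. Recall that $a_i$ and $\beta_i$ depend only on $y^{i-1}$. Each index $i>t$ contributes a factor $2\cosh(\theta\beta_i)\le2\cosh(\theta/3)\le2\cosh\lambda$. Each index $i\le t$ contributes exactly $2\cosh\lambda$. The sum is therefore at most $(2\cosh\lambda)^N$.

For each $y^N$, at most $N^3$ candidates $v$ are listed. Combining this with (11) and (13) gives
$$\Pr\{\mathcal E,\ \sigma_N(v)\ge b\}\le N^4e^{8\theta r_N}Q.$$
Adding (12) and using $r_N\ge1$ proves the theorem. ∎

*2) Proof of Corollary 2.* Restrict a procedure of resolution $\delta$ to the targets $0,3\delta,6\delta,\ldots$, and fix a seed that is no worse than average. This yields a length-$N$ feedback code with $\lceil1/(3\delta)\rceil$ messages, whose average error probability is at most the excess-resolution probability. The code uses no feedback if the procedure is non-adaptive.

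We use three known converses for the average error probability of fixed-length codes of rate $R\in(0,C)$ over the BSC:

- With feedback, the exponent is at most $E_{\rm sp}(R)$ [18].
- With feedback, the exponent is at most $E_{\rm B}$ [3], [19].
- Without feedback, the exponent is at most $-\frac14\log(4p(1-p))=\frac12\log\cosh\theta$ [20].

If $R_{1/3}\le R<C$, then $\lambda=\operatorname{artanh}x_R$ lies in $[\theta/3,\theta]$. At this value, the expression in (8) equals $E_{\rm sp}(R)$. Theorem 2 and the first converse prove (i).

Taking $\lambda=\theta/3$ gives $E^*(R)\ge E_{\rm B}-\frac23\theta x_R$, and $x_R\to0$ as $R\to0$. The second converse then proves the equalities in (ii). Finally, $\log\cosh$ is convex and vanishes at 0, so $\log\cosh(\theta/3)\le\frac13\log\cosh\theta$. Hence $E_{\rm B}\ge\frac23\log\cosh\theta$, and the third converse proves the inequality in (ii). ∎
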